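\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\begin{document}

\title{Exponential decay rate of partial mutual information of non-Gaussian ARMA and short-memory processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exponential decay rate of the partial mutual information, the nonlinear counterpart of the partial autocorrelation, for ARMA processes with a nontrivial moving average part and no roots on the unit circle. The noise is i.i.d., with any non-Gaussian density having a finite moment of some positive order. Neither causality nor invertibility is required. The rate is an explicit function of the decay rates of the two sides of the infinite autoregressive representation and of the Sobolev smoothness of the square root of the noise density. If all moments of the noise are finite, the same formula holds for short-memory linear processes whose autoregressive coefficients have regular exponential decay.
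\end{abstract}

\section{Introduction}

The partial autocorrelation coefficient $\phi_{nn}$ is used in time series analysis to judge whether an observation $n$ steps back still matters once the intermediate observations are known. Its exponential decay is well understood. Inoue \cite[Section 7]{inoue} bounded the rate for ARMA processes in terms of the roots of the MA polynomial. Takemura \cite{takemura} showed by a regression argument that
\begin{equation}
\label{eq:linear}
\limsup_{n\to\infty}|\phi_{nn}|^{1/n}=\limsup_{n\to\infty}|\pi_n|^{1/n}
\end{equation}
for causal and invertible short-memory processes, where $\pi_n$ are the AR($\infty$) coefficients. In the theory of orthogonal polynomials this equality goes back to Nevai and Totik \cite{nevai-totik}, and Simon \cite{simon} obtained complete asymptotic expansions.

These results describe conditional dependence fully only when the process is Gaussian. For non-Gaussian noise, moving a root of an ARMA model across the unit circle can change the law of the process without changing any $\phi_{nn}$, and noncausal and noninvertible models are used for this reason \cite{rosenblatt,lanne-saikkonen}. An all-pass process \cite{breidt-etal} is dependent although every $\phi_{nn}$ vanishes. The quantity which accounts for all of the conditional dependence is the \emph{partial mutual information}
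\[
I_n=I(X_0;X_n\mid X_1,\dots,X_{n-1}),
\]
also called the partial autoinformation. It equals $-\frac12\log(1-\phi_{nn}^2)$ for a Gaussian process. In general $\sum_{k>n}I_k$ is the expected Kullback--Leibler loss incurred by forecasting from the last $n$ observations instead of the whole past. Mutual information was proposed for lag identification by Granger and Lin \cite{granger-lin}, and the estimation of $I_n$ for order selection is studied in \cite{kattumannil-etal}.

To our knowledge the decay rate of $I_n$ has not been determined for non-Gaussian ARMA processes. Kanter \cite{kanter} and Shepp, Slepian and Wyner \cite{shepp-etal} gave entropy bounds on the nonlinear prediction error of moving averages. The latter authors also computed finite-past errors of two-term moving averages for several particular noise distributions. For finite hidden Markov models, exponential upper bounds on $\sum_{k>n}I_k$ were proved under conditions on the transitions by Birch \cite{birch} and Travers \cite{travers}.

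In this paper we find the exact rate. Write $e^{-n/\xi_+}$, $e^{-n/\xi_-}$ and $e^{-n/\xi}$ for the exponential orders of $\pi_n$, $\pi_{-n}$ and $\sqrt{I_n}$, the AR($\infty$) representation now being two-sided. Let $s$ be the Sobolev index of the square root of the noise density. For an ARMA process with a nontrivial MA part and no roots on the unit circle, whose noise has a non-Gaussian density and a moment of some positive order, we prove
\begin{equation}
\label{eq:formula}
\xi=\max\Bigl\{\xi_+,\ \xi_-,\ \frac{\xi_++\xi_-}{s}\Bigr\}.
\end{equation}
Theorem \ref{th:main} also treats general short-memory filters when the noise has moments of all orders.

The first two terms of \eqref{eq:formula} are what \eqref{eq:linear} suggests. The third has no counterpart in the linear theory. The observations up to time $0$ enter the noise $\epsilon_t$ with weight about $e^{-t/\xi_+}$, and those from time $n$ on with weight about $e^{-(n-t)/\xi_-}$. At some intermediate time both weights equal $\delta=e^{-n/(\xi_++\xi_-)}$. A singularity of the density couples the past and the future at that time, and contributes information of order $\delta^{2s}$.

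For example, let $0<\lambda<1$. When the variance is finite, the two MA(2) processes below have the same partial autocorrelations, with $\limsup(\phi_{nn}^2)^{1/n}=\lambda^2$. By \eqref{eq:formula}, the values of $\limsup I_n^{1/n}$ are as follows.
\begin{center}
\begin{tabular}{lccc}
noise & $s$ & $(1-\lambda B)^2\epsilon_t$ & $(1-\lambda B)(1-\lambda^{-1}B)\epsilon_t$\\ \hline
uniform, exponential & $1/2$ & $\lambda$ & $\lambda^{1/2}$\\
Laplace & $3/2$ & $\lambda^2$ & $\lambda^{3/2}$\\
gamma with shape $k$ & $k/2$ & $\lambda^{\min(k,2)}$ & $\lambda^{\min(k/2,2)}$\\
logistic, Student's $t$ & $\infty$ & $\lambda^2$ & $\lambda^2$
\end{tabular}
\end{center}
The Laplace row shows that finite Fisher information does not guarantee the linear rate.

\section{Main result and its proof}

Let $\{\epsilon_t\}_{t\in\Z}$ be i.i.d.\ with a Lebesgue density $f$. We consider a real strictly stationary process with two-sided MA($\infty$) and AR($\infty$) representations
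\[
X_t=\psi(B)\epsilon_t=\sum_{j\in\Z}\psi_j\epsilon_{t-j},\qquad
\epsilon_t=\pi(B)X_t=\sum_{j\in\Z}\pi_jX_{t-j},\qquad
\sum_{j\in\Z}(|\psi_j|+|\pi_j|)<\infty,
\]
where $B$ is the backshift and $\psi(z)\pi(z)=1$ for $|z|=1$. Throughout we assume one of the following.
\begin{itemize}
\item[(A)] \emph{ARMA case.} $\psi=\theta/\phi$, where the polynomials $\theta,\phi$ have constant term $1$, no common root and no root on the unit circle, and $E|\epsilon_0|^\gamma<\infty$ for some $\gamma\in(0,1]$.
\item[(S)] \emph{Short-memory case.} $E|\epsilon_0|^k<\infty$ for every $k$.
\end{itemize}

The \emph{decay length} of a sequence $\{c_n\}_{n\ge1}$ is $\inf\{L>0: c_n=O(e^{-n/L})\text{ as }n\to\infty\}$, with $\inf\emptyset=\infty$. Let $\xi_+$, $\xi_-$ and $\xi$ be the decay lengths of $\{\pi_n\}$, $\{\pi_{-n}\}$ and $\{\sqrt{I_n}\}$. We call $\pi$ \emph{regular} if $(\sup_{j\ge n}|\pi_j|)^{1/n}$ and $(\sup_{j\ge n}|\pi_{-j}|)^{1/n}$ both converge. Under (A) the two tails of $\pi$ solve linear recurrences. Hence $\pi$ is regular, by the Jordan form, and
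\[
\xi_+=\max_{\theta(z)=0,\ |z|>1}\frac1{\log|z|},\qquad
\xi_-=\max_{\theta(z)=0,\ |z|<1}\frac1{\log(1/|z|)}\qquad(\max\emptyset=0).
\]
Put $g=\sqrt f$, with Fourier transform $\hat g$, and define
\[
s=\sup\Bigl\{r\ge0:\int|\omega|^{2r}|\hat g(\omega)|^2\,d\omega<\infty\Bigr\}\in[0,\infty].
\]

\begin{theorem}
\label{th:main}
Assume {\rm (A)} or {\rm (S)}. Suppose that $f$ is not Gaussian and that $s$ and $\xi_++\xi_-$ are not both zero. Then, with the conventions $c/0=\infty$ and $c/\infty=0$,
\begin{equation}
\label{eq:main}
\max\{\xi_+,\xi_-\}\ \le\ \xi\ \le\ \xi_*:=\max\Bigl\{\xi_+,\ \xi_-,\ \frac{\xi_++\xi_-}{s}\Bigr\}.
\end{equation}
If $\pi$ is regular, and in particular under {\rm (A)}, then $\xi=\xi_*$.
\end{theorem}

If $s>0$, the proof of Lemma \ref{lem:kl} gives $I_n=O(n)$, so that $\limsup I_n^{1/(2n)}=e^{-1/\xi}$. The two bounds in \eqref{eq:main} coincide if $s\ge2$. They also coincide if $s\ge1$ and $\xi_-=0$, for instance for an invertible process whose noise has finite Fisher information. In these cases regularity is not needed, and we obtain the exact analogue of \eqref{eq:linear},
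\[
\limsup_{n\to\infty}I_n^{1/(2n)}=\limsup_{n\to\infty}\,(|\pi_n|+|\pi_{-n}|)^{1/n}.
\]
Gaussian noise has to be excluded, because a Gaussian all-pass process is i.i.d. As with \eqref{eq:linear}, polynomial factors are not determined.

The theorem follows from Lemma \ref{lem:upper} (the upper bound) and Lemma \ref{lem:lower} (the lower bound). In place of the regression identities of \cite{takemura} we use the fact that conditional independence means a factorization of the square root of the joint density. The Hellinger distance then plays the same role as in nonregular location problems \cite{ibragimov-hasminskii}.

We use the following notation. The norm of $L^2(\R)$ is $\|\cdot\|$, and $C$ denotes constants independent of $n$ which may change from line to line. Put
\[
H(b)=\|g(\cdot+b)-g\|,\qquad H_2(b)=\|g(\cdot+b)-2g+g(\cdot-b)\|.
\]
For $0<r\le2$, Plancherel's theorem gives the standard implications
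\begin{equation}
\label{eq:besov}
r<s\ \Longrightarrow\ H(b)\le C|b|^{r\wedge1},\qquad\qquad
H_2(b)=O(b^r)\ \ (b\downarrow0)\ \Longrightarrow\ s\ge r .
\end{equation}
For finite measures let $d(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. This distance does not increase under measurable maps or restriction to a set, and it is unchanged when both measures are extended by the same Markov kernel. Its square is at most the total variation norm of $P-Q$ and, for probability measures, at most the Kullback--Leibler divergence. Conditional independence under a finite measure refers to its normalization. For the general properties of conditional mutual information see \cite{gray}. Finally, $P_n$ is the law of $(X_0,\dots,X_n)$ and $W=(X_1,\dots,X_{n-1})$.

\subsection{The upper bound}

We first separate the effects of two shifts on a single noise variable.

\begin{lemma}
\label{lem:site}
Let $0<r\le2$ and $r<s$. There is a constant $C$ such that for any $\bar a\ge\bar b>0$ some measurable $\zeta:\R\times[-\bar b,\bar b]\to[0,2]$ satisfies
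\[
\|g(\cdot+a+b)-g(\cdot+a)\,\zeta(\cdot,b)\|\le C\,\bar b^{\,r\wedge1}\,\bar a^{\,(r-1)_+}
\qquad(|a|\le\bar a,\ |b|\le\bar b).
\]
\end{lemma}

\begin{proof}
If $r\le1$, take $\zeta=1$. Let $r>1$, and let $h>0$ be the convolution of $g$ with the $N(0,\bar a^2)$ density. By Plancherel's theorem, for $|a|\le\bar a$,
\[
\|g(\cdot+a)-h-ah'\|\le C\bar a^r,\qquad
\|g'(\cdot+a)-h'\|\le C\bar a^{r-1},\qquad
\|h''\|\le C\bar a^{r-2}.
\]
We also use the inequality $\|h'^2/h\|\le3\|h''\|$ of Lions and Villani \cite{lions-villani}. It follows from the identity $\int h'^4/(h+\eta)^2=3\int h'^2h''/(h+\eta)$ by applying the Cauchy--Schwarz inequality and letting $\eta\downarrow0$.

Let $\sigma$ be $h'/h$ truncated to $[-1/\bar a,1/\bar a]$, and put $\zeta(y,b)=1+b\sigma(y)$. Write
\[
g'(\cdot+a)-\sigma g(\cdot+a)=[g'(\cdot+a)-h']-\sigma[g(\cdot+a)-h-ah']+[h'-\sigma h]-a\sigma h'.
\]
Each of the last two terms is bounded pointwise by $\bar ah'^2/h$. Hence all four terms have norm at most $C\bar a^{r-1}$. The lemma follows, since also
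$\|g(\cdot+a+b)-g(\cdot+a)-bg'(\cdot+a)\|\le C|b|^r\le C\bar b\,\bar a^{r-1}$.
\end{proof}

The next lemma passes from the Hellinger distance to information. Comparisons of this kind under a moment condition on the likelihood ratio are well known (cf.\ \cite{wong-shen}).

\begin{lemma}
\label{lem:kl}
Let $s>0$ and $k\ge2$. Suppose that $X_0$ and $X_n$ are independent given $W$ under a finite measure $Q$ on $\R^{n+1}$, and that $d(P_n,Q)\le\delta<1$. Then $I_n\le C_k\,n\,\delta^{2-2/k}$, where $C_k$ depends only on $k$ and the process.
\end{lemma}

\begin{proof}
Let $P'$ be the law of $(X_0,W)$ under $P_n$. Let $\mathsf K$ and $\mathsf L$ be the conditional laws of $X_n$ given $W$ under $P_n$ and $Q$. Then $d(Q,P'\otimes\mathsf L)\le\delta$, so $d(P_n,P'\otimes\mathsf L)\le2\delta$. The distance between $P'\otimes\mathsf L$ and $\bar P=P'\otimes\mathsf K$ equals the distance between their $(W,X_n)$-marginals, which is at most $2\delta$. Thus $d(P_n,\bar P)\le4\delta$.

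We claim that $\mathbf X=(X_1,\dots,X_m)$ has a density $f_m$, and that
\begin{equation}
\label{eq:logmoment}
\bigl(E|\log f_m(\mathbf X)|^k\bigr)^{1/k}\le C_k\,m .
\end{equation}
The singular values of the matrix $(\psi_{t-j})_{1\le t\le m,\,j\in\Z}$ are at least $c_0=\min_{|z|=1}|\psi(z)|$. Fix $N$ with $\sum_{|j|>N}|\psi_j|\le c_0/2$, and keep only the columns $1-N\le j\le m+N$. The singular values are still at least $c_0/2$. By the Cauchy--Binet formula, one of the at most $2^{m+2N}$ submatrices $A$ of size $m\times m$ has $|\det A|\ge C^{-m}$. Conditioning on the remaining noise variables shows that the law of $\mathbf X$ is a mixture of translates of the image of $f^{\otimes m}$ under $A$. So $f_m$ exists, even if $s=0$.

Since $s>0$, the Sobolev embedding gives $\int f^{1+\beta}<\infty$ for some $\beta>0$. By Jensen's inequality,
\[
Ef_m(\mathbf X)^\beta=\int f_m^{1+\beta}\le|\det A|^{-\beta}\Bigl(\int f^{1+\beta}\Bigr)^m\le C^m .
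\]
This bounds the positive part of $\log f_m(\mathbf X)$ as required. For the negative part, let $p_m$ be the product of $m$ Cauchy densities. Then $E[p_m(\mathbf X)/f_m(\mathbf X)]\le1$. Moreover $\log p_m(\mathbf X)$ has $L^k$ norm $O(m)$, because $X_0$ has a moment of positive order. This proves \eqref{eq:logmoment}.

Now $R=dP_n/d\bar P$ is a ratio of four block densities, so $(E|\log R|^k)^{1/k}\le C_kn$. We have $I_n=\int(R\log R-R+1)\,d\bar P$. Where $R\le4$ the integrand is at most $C(\sqrt R-1)^2$. Where $R>4$ it is at most $R\log R$, and $P_n(R>4)\le4\,d(P_n,\bar P)^2$. H\"older's inequality completes the proof.
\end{proof}

\begin{lemma}
\label{lem:upper}
If $s>0$, then $\xi\le\xi_*$.
\end{lemma}

\begin{proof}
Let $\xi_*<L<\infty$. Choose $\ell_\pm>\xi_\pm$ and $r\in(0,2]$ with $r<s$ such that
\begin{equation}
\label{eq:choice}
\max\{\ell_+,\ell_-\}\le(r\wedge1)L,\qquad \ell_++\ell_-\le rL .
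\end{equation}
Fix $0<\eta<1/(2L)$, put $K=e^{\eta n}$, and let $n$ be large. We call an event \emph{negligible} if its probability is $O(e^{-Nn})$ for every $N$.

The function $\pi$ is analytic and nonzero near the unit circle, so the coefficients of both $\pi$ and $\psi$ decay exponentially. Hence $\pi(B)$ is a bijection of the space $\mathcal S$ of sequences of at most polynomial growth, and $X\in\mathcal S$ almost surely. Put $J=\{j\le0\}\cup\{j\ge n\}$ and $\langle j\rangle=1+\min\{|j|,|j-n|\}$.

\medskip\noindent\emph{Step 1: coordinates for the past and the future.}
We construct an integer $t_0\ge1$ independent of $n$, coordinates $S=(S_j)_{j\in J}$ and numbers $K_j>0$ with the following properties.
\begin{itemize}
\item[(i)] The map $X\mapsto(W,S)$ is a bimeasurable bijection of $\mathcal S$. The variable $X_0$ is a function of $W$ and $(S_j)_{j\le0}$, and $X_n$ is a function of $W$ and $(S_j)_{j\ge n}$. With nonrandom coefficients $\kappa_{tj}$,
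\[
\epsilon_t=m_t(W)+\sum_{j\in J}\kappa_{tj}S_j\qquad(t\in\Z).
\]
\item[(ii)] $K_j$ grows at most polynomially in $|j|$, and the event that $|S_j|>K_j$ for some $j$ is negligible.
\item[(iii)] With $R_j=8\langle j\rangle^2K_j$,
\begin{align*}
\sum_{j\le0}|\kappa_{tj}|R_j&\le\bar a_t:=CKe^{-t/\ell_+}&&(t\ge t_0),\\
\sum_{j\ge n}|\kappa_{tj}|R_j&\le\bar b_t:=CKe^{-(n-t)/\ell_-}&&(t\le n-t_0).
\end{align*}
\end{itemize}
Under (S) it suffices to take $t_0=1$, $S_j=X_j$, $\kappa_{tj}=\pi_{t-j}$ and $K_j=K\langle j\rangle$.

Under (A) the noise may have heavy tails, and we remove their effect by robust estimation. Choose $t_0$ so that $(\pi_t)_{t\ge t_0}$ and $(\pi_{-t})_{t\ge t_0}$ satisfy linear recurrences, of minimal orders $q_+,q_-\ge0$, with characteristic roots in $\{0<|z|<1\}$. The sequences $(\pi_{t+k})_{t\ge t_0}$, $0\le k<q_+$, form a basis of the solutions of the first recurrence. Therefore
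\[
\pi_{t+i}=\sum_{0\le k<q_+}c_{ik}\pi_{t+k}\qquad(t\ge t_0,\ i\ge0),
\]
where $c_{ik}$ decays exponentially in $i$. Call the indices $-q_+<j\le0$ \emph{active}. Put
\[
T_{-k}=X_{-k}+\sum_{i\ge q_+}c_{ik}X_{-i}\quad(0\le k<q_+),\qquad T_j=X_j\quad(j\le-q_+).
\]
Then $\sum_{j\le0}\pi_{t-j}X_j=\sum_{j\le0}\kappa_{tj}T_j$ for all $t$, where $\kappa_{tj}=\pi_{t-j}$ for active $j$, and $\kappa_{tj}=0$ for inactive $j$ and $t\ge t_0$. Treat the indices $j\ge n$ symmetrically, with $q_-$ active ones. If $\mathbf T$ is the vector of all active coordinates, then
\[
\epsilon_t=M_t+(\Lambda\mathbf T)_t\qquad(t_0\le t\le n-t_0),
\]
where $M_t=\sum_{j=1}^{n-1}\pi_{t-j}X_j$ and $(\Lambda\tau)_t=\sum_{j\ \rm active}\pi_{t-j}\tau_j$.

Call a vector $\tau$ admissible if $|M_t+(\Lambda\tau)_t|<\sqrt K$ for all but at most $\sqrt n$ of these $t$. The admissible vectors form an open set determined by $W$. Let $\hat{\mathbf T}(W)$ be the first of them in a fixed enumeration of the rational vectors, or $0$ if there is none. The vector $\mathbf T$ fails to be admissible with probability at most $(nP(|\epsilon_0|\ge\sqrt K))^{\lfloor\sqrt n\rfloor+1}$, so this event is negligible.

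Outside this event, $\tau=\mathbf T-\hat{\mathbf T}$ satisfies $|(\Lambda\tau)_t|<2\sqrt K$ with at most $2\sqrt n$ exceptions. In particular this holds at $q_+$ consecutive times within $O(\sqrt n)$ of $t_0$. Let $\tau'$ and $\tau''$ be the parts of $\tau$ with $j\le0$ and $j\ge n$. Running the recurrence for $\Lambda\tau'$ backwards from these times gives
\[
|\tau'|\le e^{C\sqrt n}\bigl(\sqrt K+e^{-n/(2\ell_-)}|\tau''|\bigr).
\]
The symmetric inequality holds for $\tau''$, and hence $|\tau|\le K$ for large $n$. So (i)--(iii) hold if we take $S_j=T_j-\hat T_j(W)$ and $K_j=K$ for active $j$, and $S_j=X_j$ and $K_j=e^{n^2}\langle j\rangle^{2/\gamma}$ for inactive $j$.

\medskip\noindent\emph{Step 2: a random perturbation.}
Let $U_j$, $j\in J$, be uniform on $[-R_j,R_j]$, independent of each other and of $X$. Put $U'=(U_j)_{j\le0}$, $U''=(U_j)_{j\ge n}$ and
\[
a_t=\sum_{j\le0}\kappa_{tj}U_j,\qquad b_t=\sum_{j\ge n}\kappa_{tj}U_j,\qquad Y_t=\epsilon_t-a_t-b_t .
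\]
Let $\tilde P$ be the law of $(U,Y)$. Given $U$, the $Y_t$ are independent, and the square roots of their densities are $g(y+a_t+b_t)$. Define a finite measure $\tilde Q$ by keeping the law of $U$ and replacing these functions as follows. For $t<t_0$ use $g(y+a_t)$, and for $t>n-t_0$ use $g(y+b_t)$. For the other $t$ use the approximation of Lemma \ref{lem:site}, namely $g(y+a_t)\zeta_t(y,b_t)$ if $\bar a_t\ge\bar b_t$, and $g(y+b_t)\zeta_t(y,a_t)$ otherwise.

Given $(Y_t)_{t_0\le t\le n-t_0}$, the measure $\tilde Q$ is the product of a measure in $(U',(Y_t)_{t<t_0})$ and a measure in $(U'',(Y_t)_{t>n-t_0})$. Thus $U'$ and $U''$ are independent given $Y$ under $\tilde Q$.

Let $e_t$ be the supremum over $U$ of the $L^2$ error of the $t$-th replacement. By \eqref{eq:besov}, \eqref{eq:choice} and (iii), the sum of $e_t$ over $t\notin[t_0,n-t_0]$ is at most $CKe^{-n/L}$. For the other $t$ put $x=t/\ell_+$ and $y=(n-t)/\ell_-$. By \eqref{eq:choice},
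\[
n=\ell_+x+\ell_-y\le L\bigl[(r\wedge1)|x-y|+r(x\wedge y)\bigr],
\]
and Lemma \ref{lem:site} gives
\[
e_t\le CK^r\exp\bigl(-(r\wedge1)|x-y|-r(x\wedge y)\bigr)\le CK^2e^{-n/L}.
\]
Hence $\sum_te_t\le\delta:=CnK^2e^{-n/L}$, which tends to $0$. The distance $d$ is subadditive on countable products of probability measures, which handles the times outside $[t_0,n-t_0]$. Replacing the remaining factors one at a time, we get $d(\tilde P,\tilde Q)\le e^\delta-1\le2\delta$.

Restrict $\tilde Q$ to $\{Y\in\mathcal S\}$; this preserves the bound and the conditional independence. By (i), $Y$ is in one-to-one correspondence with $(W,Z)$, where $Z=S-U$. So $W$, $Z$, $S=Z+U$ and $X$ are functions of $(U,Y)$, and we define them by the same functions under $\tilde Q$. Given $(W,Z)$, the variable $X_0$ depends only on $U'$, and $X_n$ only on $U''$. Therefore $X_0$ and $X_n$ are independent given $(W,Z)$ under $\tilde Q$.

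\medskip\noindent\emph{Step 3: removing the perturbation.}
Let $D=\prod_{j\in J}[-R_j+K_j,R_j-K_j]$, and let $\nu$ be the product of the uniform distributions on these intervals. Put $\beta=\prod_j(1-K_j/R_j)$, so that $\beta\ge1/2$. Suppose that $|S_j|\le K_j$ for all $j$. Then under $\tilde P$ the conditional law of $Z$ given $X$, restricted to $D$, is exactly $\beta\nu$. Hence the law of $(X_0,\dots,X_n,Z)$, restricted to $\{Z\in D\}$, differs from $\beta P_n\otimes\nu$ in total variation by at most twice the probability in (ii).

Let $Q'$ be the corresponding restricted law under $\tilde Q$. Then $d(\beta P_n\otimes\nu,Q')\le3\delta$ for large $n$. Discard the part of $Q'$ on which its $Z$-marginal is singular with respect to $\nu$, and disintegrate the rest as $Q_z(dx)\,\nu(dz)$. We obtain
\[
\int d(\beta P_n,Q_z)^2\,\nu(dz)\le9\delta^2 .
\]
For almost every $z$, $X_0$ and $X_n$ are independent given $W$ under $Q_z$. One such $z$ satisfies $d(P_n,Q_z/\beta)\le5\delta$. Lemma \ref{lem:kl} now gives
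\[
I_n\le C_k\,n\,\bigl(n\,e^{2\eta n-n/L}\bigr)^{2-2/k}.
\]
Letting $k\to\infty$, $\eta\downarrow0$ and $L\downarrow\xi_*$ proves the lemma.
\end{proof}

\subsection{The lower bound}

Let $E_n$ be the conditional mutual information of $(X_t)_{t\le0}$ and $(X_t)_{t\ge n}$ given $W$. By the chain rule and stationarity,
\begin{equation}
\label{eq:chain}
E_n=\sum_{i,j\ge0}I_{n+i+j}.
\end{equation}
We bound $E_n$ from below by a quantity which involves only one noise variable. With $0/0=0$, put
\[
\Delta_c(a,b)=\int\frac{[\,g(y)g(y+a+b)-c\,g(y+a)g(y+b)\,]^2}{f(y)+f(y+a)+f(y+b)+f(y+a+b)}\,dy,
\qquad \Delta(a,b)=\inf_{c>0}\Delta_c(a,b).
\]

\begin{lemma}
\label{lem:minor}
Suppose that $E_n\to0$. Then there is $u_0>0$ such that
\[
\Delta(u\pi_m,v\pi_{m-n})\le72E_n\qquad(n\ge1,\ m\in\Z,\ |u|,|v|\le u_0).
\]
\end{lemma}

\begin{proof}
Let $P$ be the law of $X$. Let $Q^{(n)}$ be the law which has the same marginals as $P$ on $\{t<n\}$ and on $\{t>0\}$, and under which $(X_t)_{t\le0}$ and $(X_t)_{t\ge n}$ are independent given $W$. Then $d(P,Q^{(n)})^2\le E_n$.

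We first show that the distance $\rho(u)$ between $P$ and its translate by $u$ in the coordinate $0$ tends to $0$ with $u$. Under $Q^{(N)}$ the coordinates $t\ge N$ are generated by a kernel which does not involve the coordinate $0$. So discarding them changes $\rho(u)$ by at most $2\sqrt{E_N}$. By stationarity the same applies to the coordinates $t\le-N$. The remaining finite-dimensional law has a density, as shown in the proof of Lemma \ref{lem:kl}, and translation is continuous in $L^2$. Thus $\limsup_{u\to0}\rho(u)\le4\sqrt{E_N}$ for every $N$. Choose $u_0$ with $\rho\le1/10$ on $[-u_0,u_0]$.

For $i,j\in\{0,1\}$, let $P_{ij}$ and $Q_{ij}$ be the translates of $P$ and $Q^{(n)}$ by $-iu$ in the coordinate $0$ and by $-jv$ in the coordinate $n$. Let $M$ and $M'$ be the $2\times2$ matrices of the square roots of their densities with respect to a common dominating measure. Given $W$, the law $Q_{ij}$ is the product of a measure depending only on $i$ and a measure depending only on $j$. Hence $\det M'=0$ almost everywhere.

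Put $F(M)=(\det M)^2/|M|^2$, where $|M|$ is the Frobenius norm. This is at most the square of the smaller singular value of $M$, and hence at most $|M-M'|^2$. Therefore
\begin{equation}
\label{eq:minor}
\int F(M)\le4E_n .
\end{equation}
Since $F$ is homogeneous of degree two, the integral does not depend on the dominating measure. It is also unchanged by the map $\pi(B)$, which is inverted by $\psi(B)$ almost surely under each $P_{ij}$.

The image of $P_{ij}$ under $\pi(B)$ is the product law of $(\epsilon_t-iu\pi_t-jv\pi_{t-n})_{t\in\Z}$. Put $a=u\pi_m$ and $b=v\pi_{m-n}$. Separating the coordinate $y$ at time $m$ from the other coordinates $z$, we may write
\[
M_{ij}(y,z)=g(y+ia+jb)\,V_{ij}(z),\qquad \int V_{00}^2=1 .
\]
By the choice of $u_0$, $\sum_{i,j}\int(V_{ij}-V_{00})^2\le6/100$. Let $G$ be the set on which $V_{00}>0$ and $|V_{ij}-V_{00}|\le V_{00}/2$ for all $i,j$. Then $\int_GV_{00}^2\ge1-24/100\ge1/2$. For $z\in G$ and $c=V_{01}V_{10}/(V_{00}V_{11})$,
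\[
\int F(M(y,z))\,dy\ge\frac{V_{00}^2V_{11}^2}{\max_{i,j}V_{ij}^2}\,\Delta_c(a,b)\ge\frac{V_{00}^2}{9}\,\Delta(a,b).
\]
Integrate over $G$ and use \eqref{eq:minor}.
\end{proof}

Two estimates of $\Delta$ are needed. The first is a quantitative local form of Bernstein's characterization of the normal distribution (cf.\ \cite{kagan-etal}).

\begin{lemma}
\label{lem:gauss}
If $f$ is not Gaussian, then for each $a_0>0$ there is $c_1>0$ such that
\[
\sup\{\Delta(a,b):0\le a\le a_0,\ 0\le b\le\delta\}\ge c_1\delta^2\qquad(0\le\delta\le1).
\]
\end{lemma}

\begin{proof}
Put $\chi(a)=\int g(y)g(y+a)\,dy=1-H(a)^2/2$. By decreasing $a_0$ we may assume that $\chi\ge1/2$ on $[0,a_0]$. For such $a$ define the probability density
\[
p_a(y)=g(y-a/2)\,g(y+a/2)/\chi(a),
\]
so that $p_0=f$. Let $0\le b\le a$ and $a+b\le a_0$. The pairs $(y,y+a+b)$ and $(y+a,y+b)$ have the same midpoint, and the denominator in $\Delta_c$ has integral $4$. The Cauchy--Schwarz inequality therefore gives
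\begin{equation}
\label{eq:cs}
|\chi(a+b)-c\chi(a-b)|\le\int|\chi(a+b)p_{a+b}-c\chi(a-b)p_{a-b}|\le2\sqrt{\Delta_c(a,b)} .
\end{equation}
It follows that $\int|p_{a+b}-p_{a-b}|\le8\sqrt{\Delta(a,b)}$.

Suppose that $p_{a_1}\ne f$ in $L^1$ for some $a_1\in(0,a_0]$. For $\delta>0$ put $N=\lceil a_1/(2\delta)\rceil$ and $b=a_1/(2N)$. Summing the last inequality over $a=b,3b,\dots,(2N-1)b$ gives
\[
0<\int|p_{a_1}-f|\le8N\sup_{0\le a\le a_0}\sqrt{\Delta(a,b)} .
\]
Since $b\le\delta$ and $N\le C/\delta$, this is the assertion.

Otherwise $g(y-a/2)g(y+a/2)=\chi(a)g(y)^2$ for almost all $(a,y)\in[0,a_0]\times\R$. The integral of the left-hand side over $a$ is continuous in $y$. So $g$ has a continuous version, for which the identity holds everywhere. The identity shows that $\{g>0\}$ is invariant under small translations, and so $g>0$ on $\R$. It also shows that the second differences of $\log g$ with small step do not depend on $y$. Every mollification of $\log g$ thus has constant second derivative. Hence $\log g$ is a polynomial of degree at most two and $f$ is Gaussian, a contradiction.
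\end{proof}

The second estimate shows that $\Delta(b,b)$ detects the roughness of $g$. It is a finite difference counterpart of the inequality $\|g''\|\le C\|g(\log g)''\|$, which is known for smooth $g$ (see \cite{jungel-matthes}).

\begin{lemma}
\label{lem:rough}
If $0<r<2$ and $\Delta(b,b)=O(b^{2r})$ as $b\downarrow0$, then $s\ge r$.
\end{lemma}

\begin{proof}
Let $b>0$ be small. By \eqref{eq:cs} with $a=b$, and by $1-\chi(2b)\le2H(b)^2$, we have $|c-1|\le2\sqrt{\Delta_c(b,b)}+2H(b)^2$. Minkowski's inequality gives $\sqrt{\Delta_1}\le\sqrt{\Delta_c}+|c-1|$. Hence
\begin{equation}
\label{eq:c1}
\sqrt{\Delta_1(b,b)}\le3\sqrt{\Delta(b,b)}+2H(b)^2 .
\end{equation}

We next prove that
\begin{equation}
\label{eq:second}
H_2(b)\le C\sqrt{\Delta_1(b,b)}
\end{equation}
with an absolute constant. Write $g_k=g(x+kb)$ and
\[
v(x)=\frac{|g_0^2-g_{-1}g_1|}{\max\{g_{-1},g_0,g_1\}},\qquad
w(x)=\frac{(g_0-g_{-1})^2}{\max\{g_{-1},g_0\}} .
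\]
Then $\|v\|\le2\sqrt{\Delta_1(b,b)}$. Put $D_\pm=g_{\pm1}-g_0$. We have
\[
g_0(D_++D_-)=g_{-1}g_1-g_0^2-D_+D_-,\qquad
\max\{g_{-1},g_0,g_1\}-g_0\le\max\{|D_+|,|D_-|\}.
\]
These relations give
\[
|g_1-2g_0+g_{-1}|\le v(x)+2w(x)+2w(x+b).
\]
So for \eqref{eq:second} it suffices to show that $\|w\|\le C\|v\|$.

Put $v_k=v(x+kb)$ and $v^*(x)=\sup_{N\ge1}N^{-1}\sum_{k=0}^{N-1}v_k$. We claim that $w(x)\le4v^*(x)$ for almost every $x$ with $g_0>g_{-1}$. Let $\eta_k=1-g_{k-1}/g_k$, so that $w(x)=\eta_0^2g_0$. Suppose that $\eta_k>0$. If $g_{k+1}<g_k$, then $v_k/g_k\ge\eta_k$. If $g_{k+1}\ge g_k$, then $|\eta_{k+1}-\eta_k|=v_k/g_k$. Thus
\begin{equation}
\label{eq:slope}
\eta_{k+1}\ge\eta_k-v_k/g_k\quad\text{whenever the right-hand side is positive.}
\end{equation}
Assume that $v^*(x)\le\eta_0^2g_0/4$. If $\eta_0,\dots,\eta_k\ge\eta_0/2$, then $g_j\ge g_0(1-\eta_0/2)^{-j}$ for $0\le j\le k$, and summation by parts gives
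\[
\sum_{j=0}^k\frac{v_j}{g_j}\le\frac1{g_0}\sum_{j=0}^\infty(1-\eta_0/2)^jv_j\le\frac{2v^*(x)}{\eta_0g_0}\le\frac{\eta_0}2 .
\]
By \eqref{eq:slope} and induction, $\eta_k\ge\eta_0/2$ for all $k$, and so $g_k\to\infty$. But $\sum_kg_k^2<\infty$ for almost every $x$. This proves the claim. The Hardy--Littlewood maximal inequality for sequences, integrated over $x\in[0,b)$, gives $\|v^*\|\le C\|v\|$. The set where $g_0<g_{-1}$ is treated by reflecting $g$. This proves \eqref{eq:second}.

By \eqref{eq:c1}, \eqref{eq:second} and the hypothesis,
\begin{equation}
\label{eq:boot}
H_2(b)\le Cb^r+CH(b)^2 .
\end{equation}
Since $2H(b)\le H(2b)+H_2(b)$ and $H(b)\to0$, we get $H(b)\le\frac23H(2b)+Cb^r$ for small $b$. By iteration $H(b)$, and hence $H_2(b)$, is bounded by a constant times a positive power of $b$. So $s>0$ by \eqref{eq:besov}. Now \eqref{eq:besov} and \eqref{eq:boot} give $s\ge\min\{r,2s,2\}$. Since $s>0$ and $r<2$, this forces $s\ge r$.
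\end{proof}

\begin{lemma}
\label{lem:lower}
If $f$ is not Gaussian, then $\xi\ge\max\{\xi_+,\xi_-\}$. If in addition $\pi$ is regular and $\xi_++\xi_->0$, then $\xi\ge(\xi_++\xi_-)/s$.
\end{lemma}

\begin{proof}
We may assume that $\xi<\infty$. Let $L>\xi$. By \eqref{eq:chain}, $E_n=O(e^{-2n/L})$. Fix $k$ with $\pi_k\ne0$, and apply Lemma \ref{lem:minor} with $m=k$ and with $m=k+n$. Since $\Delta$ is symmetric, Lemma \ref{lem:gauss} with $a_0=u_0|\pi_k|$ and $\delta=u_0|\pi_{k\pm n}|$ gives
\[
\pi_{k+n}^2+\pi_{k-n}^2\le CE_n
\]
for large $n$. Hence $\xi_\pm\le L$, and the first assertion follows.

Now let $\pi$ be regular and $\xi_++\xi_->0$. For small $b>0$, let $i(b)$ be the largest and $-j(b)$ the smallest index $m$ with $|\pi_m|\ge b/u_0$. If $0<\ell<\xi_+$, regularity gives $\max_{m\ge N}|\pi_m|\ge e^{-N/\ell}$ for all large $N$. So $i(b)\ge\lfloor\ell\log(u_0/b)\rfloor$ for small $b$. In any case $i(b)\ge k$. The same argument applies to $j(b)$, and therefore $n(b)=i(b)+j(b)$ satisfies
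\[
\liminf_{b\downarrow0}\frac{n(b)}{\log(1/b)}\ge\xi_++\xi_- .
\]
Apply Lemma \ref{lem:minor} with $n=n(b)$, $m=i(b)$, $u=b/\pi_{i(b)}$ and $v=b/\pi_{-j(b)}$. We obtain
\[
\Delta(b,b)\le72E_{n(b)}=O(b^{2r})\qquad\text{for every }0<r<(\xi_++\xi_-)/L .
\]
By the first assertion $(\xi_++\xi_-)/L<2$. Lemma \ref{lem:rough} gives $s\ge(\xi_++\xi_-)/L$, and we let $L\downarrow\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The left inequality in \eqref{eq:main} is the first assertion of Lemma \ref{lem:lower}. The right inequality is Lemma \ref{lem:upper} if $s>0$, and is trivial if $s=0$, because then $\xi_*=\infty$. Suppose that $\pi$ is regular. If $\xi_++\xi_-=0$, then $\xi=\xi_*=0$ by \eqref{eq:main}. Otherwise the two assertions of Lemma \ref{lem:lower} give $\xi\ge\xi_*$.
\end{proof}

\end{document}
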